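\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A linesearch projection algorithm of optimal complexity for equilibrium problems with a contractive Minty map in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection methods for nonmonotone equilibrium problems usually assume that the Minty problem is solvable, that is, that $f(x,\varphi(x))\le0$ for all feasible $x$ and some constant map $\varphi$. The identity map satisfies this inequality in every problem. We treat the range in between, where $\varphi$ is an unknown self-map of the feasible set with Lipschitz constant at most $q<1$. For bifunctions that are convex in the second variable and satisfy continuity conditions in the norm topology, we give a linesearch projection algorithm that uses $q$, but not $\varphi$, and converges strongly to a solution. Under a Lipschitz-type condition its iterates reach residual $\varepsilon$ after $O(\varepsilon^{-\pi/\arccos q})$ evaluations of $x\mapsto f(x,\cdot)$, independently of the dimension. In an infinite-dimensional space no deterministic or randomized method has a better worst-case order, even for unconstrained variational inequalities with affine $\varphi$. Under a H\"older-type condition of order $\nu$ the exact exponent is $\pi/(\nu\arccos q)$.
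\end{abstract}

\section{Introduction}\label{sec:1}

Throughout, $\HH$ is a real Hilbert space, $C\subset\HH$ is nonempty, closed and convex, and $f:C\times C\to\RR$ vanishes on the diagonal. The equilibrium problem $EP(f,C)$ \cite{BO} asks for $x^*\in C$ with
\[
f(x^*,y)\ge0,\quad\forall y\in C,
\]
and its Minty problem asks for $x^*\in C$ with
\[
f(x,x^*)\le0,\quad\forall x\in C.
\]
We write $S_E$ and $S_M$ for the two solution sets. The choice $f(x,y)=\ip{F(x)}{y-x}$ gives the variational inequality $VI(F,C)$. Saddle point problems and Nash equilibrium problems are other special cases.

Without further structure, the cost of solving such problems is exponential in the dimension \cite{HPV}. The usual substitute for monotonicity is the assumption $S_M\ne\emptyset$. It underlies the projection methods of Ye and He \cite{YH}, Strodiot, Vuong and Nguyen \cite{SVN}, Dinh and Kim \cite{DK}, and Burachik and D\'{\i}az Mill\'an \cite{BD}. Under the same assumption, Deng, Hu and Fang \cite{DHF} obtained strong convergence for jointly weakly continuous bifunctions. They project the initial point at every step, and their proof makes no use of Fej\'er monotonicity.

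Complexity bounds have been built on the same assumption. For $\nu$-H\"older operators with a Minty solution, Dang and Lan \cite{DL} showed that an extragradient method finds a point of residual $\varepsilon$ in $O(\varepsilon^{-2/\nu})$ iterations. For Lipschitz operators, Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} gave a method that is polynomial in the dimension and in $\log(1/\varepsilon)$. The most studied relaxation is the weak Minty condition $\ip{F(x)}{x-x^*}\ge-\rho\|F(x)\|^2$ of Diakonikolas, Daskalakis and Jordan \cite{DDJ}. Alacaoglu, Kim and Wright \cite{AKW} handle it for $L$-Lipschitz $F$ when $\rho L<1$.

A Minty solution is the point towards which the classical iterates are Fej\'er monotone. Since the argument of \cite{DHF} does without this monotonicity, it is natural to ask whether the point has to stay fixed. We call $\varphi:C\to C$ a \emph{Minty map} of $f$ if
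\begin{equation}\label{minty}
f(x,\varphi(x))\le0,\quad\forall x\in C.
\end{equation}
Minty maps with Lipschitz constant $q=0$ are the Minty solutions. At the other end, the identity is a Minty map of every bifunction and has $q=1$. Thus $q$ measures the passage from the setting of the papers above to arbitrary equilibrium problems. We determine the dimension-free complexity for every $q\in[0,1)$. It is governed by the exponent
\begin{equation}\label{p}
p=\frac{\pi}{\arccos q}\in[2,\infty).
\end{equation}

More precisely, suppose that $f$ has a $q$-Lipschitz Minty map with $\|x^0-\varphi(x^0)\|\le D$, where $x^0$ is the starting point, and that the convexity and continuity assumptions (A1) and (A2) of Sect.~\ref{sec:2} hold. One oracle call at $x$ returns the function $f(x,\cdot)$, and convex subproblems are solved exactly. We prove the following.
\begin{enumerate}
\item[(i)] A linesearch projection algorithm that knows $q$ but has no access to $\varphi$ converges strongly to a point of $S_E$ (Theorem~\ref{thm:conv}). For $VI(F,C)$, (A1) and (A2) hold whenever $F$ is norm continuous.
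\item[(ii)] Under a H\"older-type condition with order $\nu\in(0,1]$ and constant $L$, the same sequence reaches residual $\varepsilon$ after $O(\varepsilon^{-p/\nu})$ calls. If two scale parameters are set from $L$, $\nu$ and $D$, the bound is $O((LD^\nu/\varepsilon)^{p/\nu})$, with a constant depending only on $q$ and $\nu$ (Theorem~\ref{thm:rate}). If $q$ is unknown, a point of residual $\varepsilon$ can be found at the cost of one more logarithmic factor (Corollary~\ref{cor:q}).
\item[(iii)] If $\HH$ is infinite-dimensional, every deterministic or randomized method needs $\Omega((LD^\nu/\varepsilon)^{p/\nu})$ calls in the worst case, already for $VI(F,\HH)$ with an affine Minty map (Theorem~\ref{thm:lower}).
\end{enumerate}
For Lipschitz problems the exact order is therefore $\varepsilon^{-2}$ at $q=0$, $\varepsilon^{-3}$ at $q=1/2$, and $\varepsilon^{-4}$ at $q=1/\sqrt2$. At $q=0$ the order in (ii) is that of \cite{DL}. For $q>0$ we know of no dimension-free bound for this class in the literature.

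Several ingredients are classical. Testing an operator against maps instead of points is familiar from $\Phi$-regret and from expected variational inequalities \cite{EVI}. Our basic step is the extragradient step of Quoc, Muu and Nguyen \cite{QMN}, with a linesearch tolerance in the spirit of Nesterov \cite{Nes}. Past steps are averaged as in Mann's method \cite{Mann}, with a small anchoring term as in Halpern's \cite{Hal}. The weights are those of the Gr\"unwald--Letnikov fractional difference \cite{Lub} of order $2/p$. That a fractional order widens the stability sector of a linear system was shown by Matignon \cite{Mat}. The nonlinear counterpart that we need, Lemma~\ref{lem:frac}, is a multiplier inequality in the tradition of Zames and Falb \cite{ZF}. Strong convergence comes from the projection of Haugazeau \cite{Hau}, which is also used in \cite{DHF} and is applied here at several scales. The lower bound combines the technique of hidden coordinates \cite{NY,CDHS} with the factorization of a Toeplitz symbol with one jump \cite{BS}.

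Sect.~\ref{sec:2} contains the assumptions and the auxiliary results. In Sect.~\ref{sec:3} we state the algorithm and prove (i) and (ii). Sect.~\ref{sec:4} gives examples, including the worst-case examples that prove (iii). Sect.~\ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}

The metric projection onto a nonempty closed convex set $K$ is denoted by $P_K$. For $a,b\in\HH$ put
\[
W(a,b)=\{x\in\HH:\ip{x-b}{a-b}\le0\}.
\]
The usual characterization of the projection \cite{BC} gives $K\subset W(a,P_K(a))$. Expanding the square gives
\begin{equation}\label{pyth}
\|x-a\|^2\ge\|x-b\|^2+\|b-a\|^2,\quad\forall x\in W(a,b).
\end{equation}

\begin{definition}
The \emph{residual} $\res(x)\in[0,\infty]$ of $x\in C$ is the infimum of all $\varepsilon\ge0$ such that $f(x,y)\ge-\varepsilon\|y-x\|$ for every $y\in C$. We call $x$ an \emph{$\varepsilon$-solution} if $\res(x)\le\varepsilon$.
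\end{definition}

Thus $\res(x)=0$ exactly on $S_E$. For $VI(F,\HH)$ we have $\res(x)=\|F(x)\|$.

\begin{definition}
For $x,y\in C$, let $\Delta(x,y)\in[0,\infty]$ be the infimum of all $\lambda\ge0$ such that
\[
f(x,z)-f(x,y)-f(y,z)\le\lambda\|z-y\|,\quad\forall z\in C.
\]
\end{definition}

We use the following assumptions.
\begin{itemize}
\item[(A1)] For all $x,y\in C$, $f(x,\cdot)$ is convex and lower semicontinuous and $f(\cdot,y)$ is upper semicontinuous, both in the norm topology.
\item[(A2)] $\Delta(x^n,y^n)\to0$ whenever $\{x^n\},\{y^n\}\subset C$ converge strongly to the same point.
\item[(A3)] $f$ has a Minty map $\varphi$ with $\|\varphi(x)-\varphi(y)\|\le q\|x-y\|$ for all $x,y\in C$, where $q\in[0,1)$.
\end{itemize}
For the complexity bounds, (A2) is strengthened to a H\"older-type condition.
\begin{itemize}
\item[(A4)] $\Delta(x,y)\le L\|x-y\|^\nu$ for all $x,y\in C$, where $L>0$ and $\nu\in(0,1]$.
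\end{itemize}
Under (A3) we write $G(x)=x-\varphi(x)$.

\begin{remark}\label{rem:VI}
If $f(x,y)=\ip{F(x)}{y-x}$, then $\Delta(x,y)\le\|F(x)-F(y)\|$. Adding a term $c(y)-c(x)$ to $f$ does not change $\Delta$. The Nash--Cournot bifunction $\ip{Px+Qy+a}{y-x}+c(y)-c(x)$ of \cite[Example 1]{DHF} has $\Delta(x,y)\le\|P-Q^*\|\,\|x-y\|$, even though $c$ may be nonsmooth.
\end{remark}

The inclusion $S_M\subset S_E$ extends to Minty maps as follows.

\begin{lemma}\label{lem:fix}
Under (A1) and (A3), the fixed point $x^*$ of $\varphi$ belongs to $S_E$, and $(1-q)\|x-x^*\|\le\|G(x)\|\le(1+q)\|x-x^*\|$ for all $x\in C$.
\end{lemma}

\begin{proof}
The two inequalities follow from $G(x)=(x-x^*)-(\varphi(x)-\varphi(x^*))$. Fix $y\in C$. For $t\in(0,1)$ let $x_t$ be the fixed point of the contraction $(1-t)\varphi+ty$ of $C$. Convexity and \eqref{minty} give
\[
0=f(x_t,x_t)\le(1-t)f(x_t,\varphi(x_t))+tf(x_t,y)\le tf(x_t,y).
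\]
Also $\|x_t-x^*\|\le q\|x_t-x^*\|+t\|y-x^*\|$, so $x_t\to x^*$ as $t\to0$. Upper semicontinuity yields $f(x^*,y)\ge0$.
\end{proof}

\begin{lemma}\label{lem:prox}
Let $h:C\to\RR$ be convex and lower semicontinuous, $w\in C$ and $\beta>0$. Then $h+\frac\beta2\|\cdot-w\|^2$ has a unique minimizer $y_\beta$ on $C$, and
\begin{enumerate}
\item[(i)] $h(x)-h(y_\beta)\ge\beta\ip{w-y_\beta}{x-y_\beta}$ for all $x\in C$;
\item[(ii)] $\|w-y_{\beta/2}\|\le2\|w-y_\beta\|$;
\item[(iii)] $y_\beta\to w$ as $\beta\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Existence, uniqueness and (i) are standard properties of the proximity operator \cite{BC}. Put $d=w-y_\beta$ and $d'=w-y_{\beta/2}$. Add (i) for $\beta$ at $x=y_{\beta/2}$ to (i) for $\beta/2$ at $x=y_\beta$. This gives
\[
0\ge2\|d\|^2-3\ip{d}{d'}+\|d'\|^2\ge(\|d'\|-\|d\|)(\|d'\|-2\|d\|),
\]
which proves (ii). Since $h$ has a continuous affine minorant, (i) at $x=w$ gives $\beta\|d\|^2\le A(1+\|d\|)$ with $A$ independent of $\beta$. This proves (iii).
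\end{proof}

Put $\gamma=2/p\in(0,1]$, so that $\cos(\gamma\pi/2)=q$. Define the weights $c_j$ by
\begin{equation}\label{weights}
1-(1-s)^\gamma=\sum_{j\ge1}c_js^j,\qquad\text{that is,}\qquad c_1=\gamma,\quad c_{j+1}=\frac{j-\gamma}{j+1}\,c_j.
\end{equation}
They are nonnegative and sum to $1$. For a bounded sequence $\xi=(\xi_k)_{k\ge1}$ in $\HH$, extended by $\xi_k=0$ for $k\le0$, let
\[
(T\xi)_k=\xi_k-\sum_{j\ge1}c_j\xi_{k-j}.
\]
The next lemma is the source of the exponent \eqref{p}.

\begin{lemma}\label{lem:frac}
Let $\xi$ and $\eta$ be bounded sequences in $\HH$, both extended by zero, with $\|\eta_k-\eta_l\|\le q\|\xi_k-\xi_l\|$ for all $k,l\ge0$. Then
\[
\sum_{k\ge1}\theta^k\ip{(T\xi)_k}{\xi_k-\eta_k}\ge0,\quad\forall\theta\in(0,1).
\]
\end{lemma}

\begin{proof}
Write $E(\xi,\eta)=\sum_{k\ge1}\theta^k\ip{(T\xi)_k}{\eta_k}$. From $2\ip{x-y}{x}=\|x-y\|^2+\|x\|^2-\|y\|^2$ and \eqref{weights} we obtain
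\[
2E(\xi,\xi)=\sum_{k,j\ge1}\theta^kc_j\|\xi_k-\xi_{k-j}\|^2+(1-\theta)^\gamma\sum_{k\ge1}\theta^k\|\xi_k\|^2.
\]
The same identity holds for $\eta$. Comparing the two term by term gives
\begin{equation}\label{contract}
0\le E(\eta,\eta)\le q^2E(\xi,\xi).
\end{equation}
If $q=0$, then $\eta=0$ and the claim is $E(\xi,\xi)\ge0$, which the identity shows. Let $q>0$.

Put $\hat\xi(s)=\sum_k\xi_ks^k$ for $|s|<1$, with values in the complexification of $\HH$. The transform of $T\xi$ is $(1-s)^\gamma\hat\xi(s)$. By Parseval's identity,
\[
E(\xi,\eta)=\int(1-s)^\gamma\ip{\hat\xi(s)}{\hat\eta(s)},
\]
where the integral is the mean over the circle $|s|=\sqrt\theta$. On this circle $|\arg(1-s)|<\pi/2$, and so $\operatorname{Re}(1-s)^\gamma\ge q|1-s|^\gamma$. As $E(\xi,\xi)$ is real, it follows that $E(\xi,\xi)\ge q\int|1-s|^\gamma\|\hat\xi\|^2$, and likewise for $\eta$. The Cauchy--Schwarz inequality and \eqref{contract} now give
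\[
|E(\xi,\eta)|\le q^{-1}E(\xi,\xi)^{1/2}E(\eta,\eta)^{1/2}\le E(\xi,\xi).\qedhere
\]
\end{proof}

\section{Algorithm for $EP(f,C)$ with a contractive Minty map}\label{sec:3}

The algorithm works in rounds. Each round starts from an anchor $a$ and produces an approximate solution, together with two half-spaces that contain the unknown point $\varphi(a)$. The half-spaces are used to move the anchor. The algorithm keeps a list $(b_0,\dots,b_m)$ of points of $C$, whose last entry is the anchor. We always write $m$ for the current last index and $l_i=\|b_i-b_{i-1}\|$.

\medskip
\noindent{\bf Algorithm 1}

\noindent{\bf Step 0} Choose $x^0\in C$, $\beta_0>0$ and $R>0$. Put $\sigma=(1-q)/10$ and $\kappa=(1+q)/2$. Let the list consist of $b_0=x^0$, and set $n=1$.

\smallskip
\noindent{\bf Step 1} Put $a=a^n=b_m$, $N=2^n$, $\mu=N^{-\gamma}$, $\delta_n=R\sqrt\mu=R\,2^{-n/p}$ and $\beta=\beta_0$. For $k=1,\dots,N$ do (a) and (b).
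\begin{itemize}
\item[(a)] (Averaging) Set
\begin{equation}\label{avg}
w^k=a+(1-\mu)\sum_{j=1}^{k-1}c_j(u^{k-j}-a).
\end{equation}
\item[(b)] (Linesearch) With $w=w^k$, compute
\[
y=\argmin_{x\in C}\Big\{f(w,x)+\frac\beta2\|x-w\|^2\Big\},\qquad
z=\argmin_{x\in C}\Big\{f(y,x)+\frac\beta2\|x-w\|^2\Big\}.
\]
If $\|w-y\|\le\delta_n$, accept the trial and set $u^k=w$. Otherwise, if
\begin{equation}\label{test}
f(w,z)-f(w,y)-f(y,z)\le\sigma\beta\|w-y\|\,\|y-z\|,
\end{equation}
accept the trial and set $u^k=(w+z)/2$. In the remaining case reject the trial, double $\beta$ and repeat (b). On acceptance, set $y^k=y$ and $v^k=w^k-u^k$, and keep $\beta$ for the next $k$.
\end{itemize}

\noindent{\bf Step 2} Compute
\[
\rho_n=\min_{1\le k\le N}\Big(\|u^k-a\|^2+\frac{\|v^k\|^2}{2\mu}\Big)^{1/2},
\]
and output $x^n=y^k$ for an index $k$ that attains the minimum.

\smallskip
\noindent{\bf Step 3} With $\omega_k=\frac1N(1-\frac1N)^{k-1}$ and $g=\sum_{k=1}^N\omega_kv^k$, define
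\begin{align*}
H_n&=\{x\in\HH:\ip{g}{a-x}\ge\tfrac13(1-q)\rho_n\|g\|\},\\
H_n'&=\{x\in\HH:\ip{v^1}{a-x}\ge\tfrac12(1-q)\|v^1\|^2\}.
\end{align*}
Compute $b=P_{C\cap H_n\cap H_n'}(a)$ and $s_n=\|b-a\|$. If $s_n>0$, append $b$ to the list.

\smallskip
\noindent{\bf Step 4} (Merging) While $m\ge2$ and $l_m\ge\kappa l_{m-1}$, put
\[
\widetilde W=\{x\in\HH:\ip{x-b_m}{b_{m-1}-b_m}\le q\,l_{m-1}l_m\}
\]
and replace the two entries $b_{m-1},b_m$ by the single entry
\begin{equation}\label{merge}
P_{C\cap W(b_{m-2},b_{m-1})\cap\widetilde W}(b_{m-2}).
\end{equation}
When this loop ends, increase $n$ by one and return to Step 1.

\begin{remark}
The point $w^k$ is a convex combination of $a,u^1,\dots,u^{k-1}$, so all points in Step 1 lie in $C$. Note that $w^1=a$. No subgradient is used, and each projection involves $C$ and at most two half-spaces. Step 1 makes one oracle call at each $w^k$ and one for each trial. The other steps make none.
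\end{remark}

\begin{remark}
For $VI(F,C)$, the two programs in Step 1 become
\[
y=P_C\big(w-F(w)/\beta\big),\qquad z=P_C\big(w-F(y)/\beta\big),
\]
and the left side of \eqref{test} is $\ip{F(w)-F(y)}{z-y}$. One evaluation of $F$ supplies one oracle call.
\end{remark}

In the rest of this section (A1) and (A3) are in force, and $D>0$ is any number with $\|G(x^0)\|\le D$. We first study a single round, started from an arbitrary $a\in C$.

\begin{lemma}\label{lem:step}
The linesearch terminates. Every trial satisfies
\begin{equation}\label{res}
\res(y)\le\beta\|w-y\|+\Delta(w,y),
\end{equation}
and every rejected trial satisfies
\begin{equation}\label{rej}
\|w-y\|>\delta_n,\qquad\sigma\beta\|w-y\|<\Delta(w,y).
\end{equation}
Moreover, for $k=1,\dots,N$,
\begin{gather}
\|w^k-y^k\|\le\max\{\delta_n,3\|v^k\|\},\label{len}\\
\ip{v^k}{G(x)}\ge\tfrac12(1-q)\|v^k\|^2\quad\text{for }x\in\{w^k,u^k\}.\label{gain}
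\end{gather}
\end{lemma}

\begin{proof}
Termination follows from Lemma~\ref{lem:prox}(iii), since $\delta_n>0$. Put $t=\|w-y\|$ and $e=\|y-z\|$. For $x\in C$, Lemma~\ref{lem:prox}(i) gives
\begin{align}
f(w,x)-f(w,y)&\ge\beta\ip{w-y}{x-y},\label{p1}\\
f(y,x)-f(y,z)&\ge\beta\ip{w-z}{x-z}.\label{p2}
\end{align}
If $\Delta(w,y)$ is finite, its definition and \eqref{p1} yield $f(y,x)\ge-(\beta t+\Delta(w,y))\|x-y\|$. This proves \eqref{res}. If \eqref{test} fails, then $e>0$ and $\sigma\beta te<\Delta(w,y)e$. This proves \eqref{rej}.

If the trial is accepted because $t\le\delta_n$, then $v^k=0$, and \eqref{len} and \eqref{gain} are clear. Otherwise \eqref{test} holds. Put $d=w-z=2v^k$. From \eqref{test} and \eqref{p1} at $x=z$ we get $f(y,z)\ge\beta\ip{w-y}{z-y}-\sigma\beta te$. Adding \eqref{p2} gives
\[
\beta^{-1}f(y,x)\ge\ip{d}{x-y}+e^2-\sigma te,\quad\forall x\in C.
\]
The choice $x=y$ shows that $e\le\sigma t$. Hence $\|d\|\ge t-e\ge\frac9{10}t$, which proves \eqref{len} and gives $\sigma t\le(1-q)\|d\|/9$. The choice $x=\varphi(y)$, together with \eqref{minty}, shows that
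\[
\ip{d}{G(y)}\ge e^2-\sigma te\ge-\sigma^2t^2/4.
\]
Now let $x\in\{w^k,u^k\}$. Then $x-y=\tau d+(z-y)$ with $\tau\in\{1,\frac12\}$, and therefore
\begin{align*}
\ip{d}{G(x)}&\ge\ip{d}{G(y)}+\ip{d}{x-y}-q\|d\|\,\|x-y\|\\
&\ge-\sigma^2t^2/4+\tau(1-q)\|d\|^2-2\sigma t\|d\|\\
&\ge(1-q)\Big(-\frac1{324}+\frac12-\frac29\Big)\|d\|^2\ge\frac{1-q}4\|d\|^2.
\end{align*}
Since $d=2v^k$, this is \eqref{gain}.
\end{proof}

The inequalities \eqref{gain} concern the values of $\varphi$ at many different points. The averaging \eqref{avg} turns them into one inequality for $\varphi(a)$.

\begin{proposition}\label{prop:cut}
We have $\varphi(a)\in C\cap H_n\cap H_n'$, and
\begin{equation}\label{depth}
(1-q)\max\{\rho_n/3,\ \|v^1\|/2\}\le s_n\le\|G(a)\|.
\end{equation}
\end{proposition}

\begin{proof}
For the proof only, continue \eqref{avg} for $k>N$ with $u^k=w^k$ and $v^k=0$. These points lie in the convex hull of $a,u^1,\dots,u^N$. The sequences $\xi_k=u^k-a$ and $\eta_k=\varphi(u^k)-\varphi(a)$ therefore satisfy the hypotheses of Lemma~\ref{lem:frac}. By \eqref{avg},
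\begin{equation}\label{vT}
v^k=-\mu\xi_k-(1-\mu)(T\xi)_k,\qquad G(u^k)=G(a)+\xi_k-\eta_k.
\end{equation}
Put $\theta=1-1/N$, so that $\omega_k=(1-\theta)\theta^{k-1}$, $\sum_{k\ge1}\omega_k=1$ and $(1-\theta)^\gamma=\mu$. Lemma~\ref{lem:frac} and the bound $\ip{\xi_k}{\xi_k-\eta_k}\ge(1-q)\|\xi_k\|^2$ give
\[
\sum_{k\ge1}\omega_k\ip{v^k}{G(u^k)}\le\ip{g}{G(a)}-(1-q)\mu\sum_{k\ge1}\omega_k\|\xi_k\|^2.
\]
Combining this with \eqref{gain}, we obtain
\begin{equation}\label{Q}
\ip{g}{G(a)}\ge(1-q)\mu Q,\qquad Q:=\sum_{k\ge1}\omega_k\Big(\|\xi_k\|^2+\frac{\|v^k\|^2}{2\mu}\Big).
\end{equation}
By \eqref{weights} at $s=\theta$, we have $\sum_k\omega_k(T\xi)_k=\mu\sum_k\omega_k\xi_k$. Hence \eqref{vT} gives $g=-\mu(2-\mu)\sum_k\omega_k\xi_k$, and so $\|g\|\le2\mu\sqrt Q$. Also $Q\ge(1-\theta^N)\rho_n^2\ge\rho_n^2/2$. Consequently
\[
\ip{g}{G(a)}\ge\tfrac12(1-q)\sqrt Q\,\|g\|\ge\tfrac13(1-q)\rho_n\|g\|,
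\]
which means that $\varphi(a)\in H_n$. Inequality \eqref{gain} at $x=w^1=a$ means that $\varphi(a)\in H_n'$. Thus $b$ is well defined and $s_n\le\|G(a)\|$.

The distance from $a$ to $H_n'$ is $(1-q)\|v^1\|/2$. The distance from $a$ to $H_n$ is $(1-q)\rho_n/3$; this remains true if $g=0$, because then \eqref{Q} forces $Q=0$ and $\rho_n=0$. The lower bound in \eqref{depth} follows.
\end{proof}

Next we study the motion of the anchors.

\begin{proposition}\label{prop:list}
Algorithm 1 is well defined, and
\begin{enumerate}
\item[(i)] $\|G(a^n)\|\le2D/(1-q)$ for all $n$;
\item[(ii)] $\{a^n\}$ converges strongly and $s_n\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We claim that at all times the list satisfies
\begin{equation}\label{link}
l_i>0,\qquad\varphi(b_{i-1})\in W(b_{i-1},b_i),\qquad i=1,\dots,m.
\end{equation}
Appending $b$ preserves \eqref{link} by Proposition~\ref{prop:cut}. Consider a merge. We have $\varphi(b_{m-1})\in W(b_{m-1},b_m)$ and $\|\varphi(b_{m-2})-\varphi(b_{m-1})\|\le ql_{m-1}$, so $\varphi(b_{m-2})\in\widetilde W$. The set in \eqref{merge} therefore contains $\varphi(b_{m-2})$. Hence the projection $\tilde b$ exists and $\varphi(b_{m-2})\in W(b_{m-2},\tilde b)$. The distance from $b_{m-1}$ to $\widetilde W$ is $l_m-ql_{m-1}\ge(\kappa-q)l_{m-1}>0$. By \eqref{pyth}, the new length $\tilde l=\|\tilde b-b_{m-2}\|$ satisfies $\tilde l^2\ge l_{m-1}^2+(l_m-ql_{m-1})^2$. In particular,
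\begin{equation}\label{grow}
\tilde l\ge\sqrt{1+(\kappa-q)^2}\;l_{m-1}\qquad\text{and}\qquad\tilde l\ge l_m-ql_{m-1}.
\end{equation}
This proves the claim. Each merge shortens the list, so Step 4 terminates.

By \eqref{link} and \eqref{pyth}, $l_1\le\|G(x^0)\|\le D$. By induction on the rounds, $l_{i+1}<\kappa l_i$ for $1\le i<m$ at the end of each round. Thus, at the end of each round,
\begin{equation}\label{geom}
l_i\le\kappa^{i-1}D,\qquad i=1,\dots,m.
\end{equation}

(i) By \eqref{link} and \eqref{pyth}, $\|b_i-\varphi(b_{i-1})\|\le\|G(b_{i-1})\|$. Hence $\|G(b_i)\|\le\|G(b_{i-1})\|+ql_i$. Summing and using \eqref{geom}, we get $\|G(b_m)\|\le D+qD/(1-\kappa)\le2D/(1-q)$.

(ii) Say that a round with $s_n>0$ has \emph{level} $i$ if it ends with $m=i$. Such a round leaves $b_0,\dots,b_{i-1}$ unchanged. A round with $s_n=0$ changes nothing. We show by induction that each level $i\ge1$ occurs finitely often. Suppose that after some time no level below $i$ occurs. From then on $l_i$ does not change between two consecutive rounds of level $i$, and by \eqref{grow} the second of them multiplies $l_i$ by at least $\sqrt{1+(\kappa-q)^2}>1$. Since $0<l_i\le D$, this happens only finitely often.

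If $s_n=0$ for all large $n$, then (ii) is clear. Otherwise the levels tend to infinity. For each $i$, the entry $b_i$ is then eventually present and constant, and from that time on $\|a^n-b_i\|\le\kappa^iD/(1-\kappa)$ by \eqref{geom}. So $\{a^n\}$ is a Cauchy sequence.

Finally, let round $n$ have level $i$. Apply the second inequality of \eqref{grow} to each merge of this round. The final value of $l_i$ is then at least $s_n-q\sum_{j\ge i}l_j'$, where the $l_j'$ are the lengths at the start of the round. By \eqref{geom}, $s_n\le2\kappa^{i-1}D/(1-q)$. Hence $s_n\to0$.
\end{proof}

We can now prove convergence.

\begin{theorem}\label{thm:conv}
Under (A1)--(A3), the sequence $\{x^n\}$ of Algorithm 1 converges strongly to a solution of $EP(f,C)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:list}, $a^n\to\bar x\in C$ and $s_n\to0$. By \eqref{depth}, $\rho_n\to0$. For the index $k$ chosen in Step 2 we have $\|u^k-a^n\|\le\rho_n$ and $\|v^k\|\le\sqrt2\rho_n$. Hence \eqref{len} gives
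\[
\|x^n-a^n\|\le\|y^k-w^k\|+\|v^k\|+\|u^k-a^n\|\le\delta_n+7\rho_n\to0,
\]
and $x^n\to\bar x$.

To see that $\bar x\in S_E$, consider the first linesearch of round $n$. It starts from $w^1=a^n$ with $\beta=\beta_0$. By \eqref{len} and \eqref{depth}, $t_n:=\|a^n-y^1\|\to0$. Let $\hat y^n=y^1$ if its first trial is accepted, and let $\hat y^n$ be its last rejected point $y$ otherwise. By Lemma~\ref{lem:prox}(ii), $\|\hat y^n-a^n\|\le2t_n$, so $\hat y^n\to\bar x$. In both cases \eqref{res} and \eqref{rej} give
\[
\res(\hat y^n)\le\beta_0t_n+(1+\sigma^{-1})\Delta(a^n,\hat y^n),
\]
which tends to zero by (A2). For every $y\in C$, (A1) now yields $f(\bar x,y)\ge\limsup_nf(\hat y^n,y)\ge0$.
\end{proof}

We turn to the rate. Under (A4) put
\[
J=1+\max\Big\{0,\ \log_2\frac{LR^{\nu-1}}{\sigma\beta_0}\Big\}.
\]

\begin{proposition}\label{prop:round}
Assume also (A4). Round $n$, started from any $a\in C$, makes at most $2^{n+1}+J+n/2$ oracle calls; this bound does not use (A3). Its output satisfies
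\[
\res(x^n)\le\max\Big\{1,\frac{13\|G(a)\|}{(1-q)R}\Big\}\Big(\beta_0R+\frac{21LR^\nu}{1-q}\Big)2^{-n\nu/p}.
\]
\end{proposition}

\begin{proof}
The proof of \eqref{rej} did not use (A3). By \eqref{rej} and (A4), every rejected trial has
\[
\beta<L\delta_n^{\nu-1}/\sigma\le2^{n/2}LR^{\nu-1}/\sigma.
\]
So there are at most $J+n/2$ rejections, which gives the number of calls. It also follows that $\beta\le\max\{\beta_0,2L\delta_n^{\nu-1}/\sigma\}$ throughout the round.

Let $K$ denote the maximum in the statement, and let $k$ be the index chosen in Step 2. By \eqref{depth}, $\|v^k\|\le\sqrt{2\mu}\,\rho_n\le3\sqrt{2\mu}\,\|G(a)\|/(1-q)$. Since $9\sqrt2<13$, \eqref{len} gives $\|w^k-y^k\|\le K\delta_n$. By \eqref{res} and (A4),
\[
\res(x^n)\le K\big(\beta_0\delta_n+(2\sigma^{-1}+1)L\delta_n^\nu\big).
\]
It remains to insert $\sigma=(1-q)/10$ and $\delta_n=R\,2^{-n/p}$.
\end{proof}

\begin{theorem}\label{thm:rate}
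Assume (A1), (A3) and (A4), and let $\|x^0-\varphi(x^0)\|\le D$. Then $\{x^n\}$ converges strongly to a solution of $EP(f,C)$. The first $n$ rounds make at most $5\cdot2^n+nJ$ oracle calls, and
\[
\res(x^n)\le\max\Big\{1,\frac{26D}{(1-q)^2R}\Big\}\Big(\beta_0R+\frac{21LR^\nu}{1-q}\Big)2^{-n\nu/p},\quad\forall n\ge1.
\]
In particular, let $R=D$, $\beta_0=LD^{\nu-1}$ and $0<\varepsilon\le LD^\nu$. Then the algorithm outputs an $\varepsilon$-solution within
\[
C_{q,\nu}\Big(\frac{LD^\nu}{\varepsilon}\Big)^{\pi/(\nu\arccos q)}
\]
oracle calls, where $C_{q,\nu}$ depends only on $q$ and $\nu$, and all later outputs are $\varepsilon$-solutions too.
\end{theorem}

\begin{proof}
Convergence follows from Theorem~\ref{thm:conv}, because (A4) implies (A2). The two bounds follow from Propositions~\ref{prop:list}(i) and \ref{prop:round} and the inequality $n(n+1)/4\le2^n$. For the stated parameters, $J=1+\log_2(10/(1-q))$ and
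\[
\res(x^n)\le572\,(1-q)^{-3}LD^\nu\,2^{-n\nu/p}.
\]
Take the least $n\ge1$ for which the right side is at most $\varepsilon$.
\end{proof}

The order $\varepsilon^{-p/\nu}$ holds for every choice of $R$ and $\beta_0$, so the algorithm adapts to $\nu$. If only a small residual is wanted, $q$ need not be known either.

\begin{corollary}\label{cor:q}
There is a method that uses none of $q,\nu,L,D$ and that, under (A1), (A3) and (A4), finds an $\varepsilon$-solution in $O(\varepsilon^{-p/\nu}\log(1/\varepsilon))$ oracle calls as $\varepsilon\to0$. The constant depends only on $q,\nu,L,D$.
\end{corollary}

\begin{proof}
Take $R=\beta_0=1$. For $n=1,2,\dots$ and $i=1,\dots,n$, run Steps 1 and 2 with $a=x^0$ and $N=2^n$, using $q_i=\cos(\pi i/(2n))$ and $\gamma_i=i/n$ in place of $q$ and $\gamma$. Keep the output of least residual; the oracle answers determine these residuals. Since $1-q_i\ge n^{-2}$, Proposition~\ref{prop:round} shows that all runs up to index $n$ make $O(n2^n)$ calls in total.

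For $n\ge2/\gamma$ take $i=\lfloor n\gamma\rfloor$. Then $q\le q_i\le\cos(\pi\gamma/4)$, so (A3) holds with $q_i$, and $1-q_i$ is bounded away from zero. By Proposition~\ref{prop:round}, this run has residual $O(2^{-i\nu/2})=O(2^{-n\nu/p})$. So $n=(p/\nu)\log_2(1/\varepsilon)+O(1)$ suffices.
\end{proof}

\begin{theorem}\label{thm:VI}
Let $F:C\to\HH$ be norm continuous. Suppose that $\ip{F(x)}{x-\varphi(x)}\ge0$ on $C$ for some $q$-Lipschitz map $\varphi:C\to C$ with $q<1$. Then Algorithm 1 converges strongly to a solution of $VI(F,C)$. If moreover $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ on $C$, the bounds of Theorem~\ref{thm:rate} hold.
\end{theorem}

\begin{proof}
For $f(x,y)=\ip{F(x)}{y-x}$, (A1) and (A3) are immediate. Remark~\ref{rem:VI} gives (A2), and in the H\"older case (A4). Apply Theorems~\ref{thm:conv} and \ref{thm:rate}.
\end{proof}

\begin{remark}
For variational inequalities, the strong convergence theorem of \cite{DHF} assumes that $S_M\ne\emptyset$ and that $F$ maps weakly convergent sequences to strongly convergent ones. Theorem~\ref{thm:VI} weakens both hypotheses. For general bifunctions, (A2) is a different hypothesis from the joint weak continuity used in \cite{DHF}, not a weaker one.
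\end{remark}

\section{Examples and a matching lower bound}\label{sec:4}

Example 1 lists problems that satisfy (A3). Example 2 constructs problems on which no method improves the order in Theorem~\ref{thm:rate}.

\medskip
\noindent{\bf Example 1} Condition \eqref{minty} involves only the sign of $f$. It is therefore preserved when $f(x,\cdot)$ is multiplied by any positive function of $x$. It holds with a contraction in the following cases.
\begin{enumerate}
\item[(a)] \emph{Unknown weights.} Let $C=C_1\times\dots\times C_r$ and $x^*\in C$. Suppose that $\sum_i\lambda_i\ip{F_i(x)}{x_i-x_i^*}\ge0$ on $C$ with weights $\lambda_i\in(0,1]$, as in Rosen's diagonally strictly concave games on product sets \cite{Ros}. Take $\varphi_i(x)=(1-\lambda_i)x_i+\lambda_ix_i^*$ and $q=1-\min_i\lambda_i$.
\item[(b)] \emph{Contractive better replies.} For a game with losses $h_i$, let $f(x,y)=\sum_i[h_i(y_i,x_{-i})-h_i(x)]$. Suppose that each player has a rule $\varphi_i(x)$ that is never worse than $x_i$ against $x_{-i}$, and that $\varphi=(\varphi_i)$ is a contraction. Then $\varphi$ is a Minty map.
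\item[(c)] \emph{The weak Minty condition.} Let $C=\HH$, let $F$ be $L$-Lipschitz, and let $\ip{F(x)}{x-x^*}\ge-\rho\|F(x)\|^2$ with $0\le\rho L<1$. Take $\varphi=x^*-\rho F$ and $q=\rho L$. On this subclass the method of \cite{AKW} is faster when $\rho>0$.
\item[(d)] \emph{An angle condition.} Let $C=\HH$ and $\ip{F(x)}{A(x)}\ge0$ for some unknown operator $A$ that is $\lambda$-strongly monotone and $1$-Lipschitz. Take $\varphi=I-\lambda A$ and $q=\sqrt{1-\lambda^2}$.
\end{enumerate}
For a concrete case, identify $\RR^2$ with $\mathbb C$ and let $F(x)=\psi(x)e^{i\vartheta}x$, where $\psi>0$ is continuous and $\pi/2<\vartheta<\pi$. The only solution is $0$, and $\ip{F(x)}{x}<0$ for $x\ne0$. So $S_M=\emptyset$. The map $\varphi(x)=x-\sin\vartheta\,e^{i(\vartheta-\pi/2)}x$ is a Minty map with $q=|\cos\vartheta|$.

\medskip
\noindent{\bf Example 2} Fix $q\in[0,1)$ and an integer $N\ge1$. Index the coordinates of $\RR^{2N}$ by $1-N,\dots,N$, and let $e_j$ be the coordinate vectors. Let $\Pi_j$ set all coordinates of index greater than $j$ to zero, and let $E_j$ be its range. The coordinates $1,\dots,N$ will be hidden from the method and revealed one at a time. We first construct the affine map that will play the role of $G$.

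\begin{lemma}\label{lem:matrix}
There are a matrix $M\in\RR^{2N\times2N}$ and a vector $h\in\RR^{2N}$ with $\|M\|\le1$, $\|I-M\|\le q$ and $\|h\|\le\Lambda N^{1/p}$, where $\Lambda$ depends only on $q$, such that
\begin{equation}\label{galerkin}
\|\Pi_k(Mx-h)\|\ge1,\quad\forall x\in E_{k-1},\quad k=1,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=\arccos q$ and $\tau=\frac12-\frac1p\in[0,\frac12)$, so that $\pi\tau=\frac\pi2-\alpha$. Identify $x\in\ell^2(\mathbb Z)$ with the function $\sum_jx_js^j$ of $s=e^{it}$, $0<t<2\pi$. Let $\mathcal M$ be multiplication by
\[
\chi(s)=\sin\alpha\;e^{i\tau(t-\pi)}.
\]
It preserves real sequences, since $\chi(\bar s)=\overline{\chi(s)}$. Clearly $\|\mathcal M\|\le1$. Since $\cos(\tau(t-\pi))\ge\sin\alpha$, we have $|1-\chi|^2\le1-\sin^2\alpha=q^2$. Hence $\|I-\mathcal M\|\le q$.

Write $(1-s)^{-\tau}=\sum_{j\ge0}d_js^j$. Then $d_j\ge0$, and $\lambda:=(\sum_jd_j^2)^{1/2}$ is finite because $\tau<\frac12$. From $1-s=2\sin(t/2)e^{i(t-\pi)/2}$ we get
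\begin{equation}\label{factor}
(1-s)^{-\tau}\chi(s)=\sin\alpha\,(1-\bar s)^{-\tau}.
\end{equation}
Let $r^k\in\ell^2(\mathbb Z)$ have entry $d_j$ at index $k-j$ for $j\ge0$, and zeros elsewhere. Then $\|r^k\|=\lambda$. Multiply \eqref{factor} by $x$ and compare the $k$th Fourier coefficients. This gives $\ip{r^k}{\mathcal Mx}=\sin\alpha\sum_{j\ge0}d_jx_{k+j}$. In particular,
\begin{equation}\label{orth}
\ip{r^k}{\mathcal Mx}=0\quad\text{if }x_j=0\text{ for all }j\ge k.
\end{equation}

Let $\tilde h$ have entries $\lambda N^{-\tau}$ at the indices $1-N,\dots,N$, and zeros elsewhere. Then $\|\tilde h\|=\sqrt2\,\lambda N^{1/p}$. By Bernoulli's inequality,
\[
\sum_{j=0}^Nd_j=\prod_{j=1}^N\Big(1+\frac\tau j\Big)\ge\prod_{j=1}^N\Big(1+\frac1j\Big)^\tau\ge N^\tau.
\]
Hence $\ip{r^k}{\tilde h}\ge\lambda$ for $k=1,\dots,N$.

It remains to pass to finite dimension. Among the real sequences supported on $\{j\le0\}$, choose an $N$-dimensional subspace that contains the restrictions of $r^1,\dots,r^N$ to $\{j\le0\}$. Take an orthonormal basis $e_{1-N},\dots,e_0$ of it, and add the standard vectors $e_1,\dots,e_N$ of $\ell^2(\mathbb Z)$. Identify their span with $\RR^{2N}$, so that $r^k\in E_k$. Let $M$ be the compression of $\mathcal M$ to this span, and let $h$ be the projection of $\tilde h$ onto it. The norm bounds are inherited, with $\Lambda=\sqrt2\,\lambda$. For $x\in E_{k-1}$, \eqref{orth} gives
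\[
\ip{r^k}{\Pi_k(Mx-h)}=\ip{r^k}{\mathcal Mx-\tilde h}\le-\lambda,
\]
which proves \eqref{galerkin}.
\end{proof}

The hard operator shows only an initial part of the vector $Mx-h$.

\begin{lemma}\label{lem:field}
Let $\zeta=1/(16\sqrt N)$. There is a map $F_0:\RR^{2N}\to\RR^{2N}$ such that, for all $x,y\in\RR^{2N}$,
\begin{enumerate}
\item[(i)] $\|F_0(x)-F_0(y)\|\le6\min\{1,\|x-y\|\}$;
\item[(ii)] $\ip{F_0(x)}{Mx-h}\ge0$;
\item[(iii)] if $1\le k\le N$ and $|x_j|\le\zeta$ for all $j\ge k$, then $F_0(x)=F_0(\Pi_{k-1}x)\in E_k$ and $\|F_0(x)\|\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in\RR^{2N}$ let $\bar g_j$ be the projection of $g_j$ onto $[-1,1]$, and define
\[
\Theta(g)_j=\max\{0,1-\|\Pi_{j-1}g\|\}\,\bar g_j.
\]
Let $j(g)$ be the largest index $j$ with $\|\Pi_{j-1}g\|<1$. Then $\Theta(g)\in E_{j(g)}$ and $\|\Pi_{j(g)}\bar g\|\le\sqrt2$. Hence $\|\Theta(g)\|\le\sqrt2$. Given $g$ and $g'$, assume without loss of generality that $j(g')\le j(g)$. Both images lie in $E_{j(g)}$, and
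\[
|\Theta(g)_j-\Theta(g')_j|\le\|g-g'\|\,|\bar g_j|+|g_j-g_j'|.
\]
So $\Theta$ is $(1+\sqrt2)$-Lipschitz.

Suppose that $\|g\|\ge\frac12$, and let $j_0$ be the least index with $\|\Pi_{j_0}g\|\ge\frac12$. For $j\le j_0$ the factor in front of $\bar g_j$ is at least $\frac12$, and $\|\Pi_{j_0}\bar g\|\ge\frac12$. Since $g_j\bar g_j\ge\bar g_j^2$ for all $j$, we obtain
\begin{equation}\label{margin}
\|\Theta(g)\|\ge\tfrac14,\qquad\ip{\Theta(g)}{g}\ge\tfrac18\qquad\text{if }\|g\|\ge\tfrac12.
\end{equation}

Let $S(x)_j=\operatorname{sign}(x_j)\max\{0,|x_j|-\zeta\}$ for $j\ge1$, and $S(x)_j=x_j$ for $j\le0$. Then $S$ is nonexpansive and $\|S(x)-x\|\le\frac1{16}$. Define
\[
F_0(x)=\psi(g)\Theta(g),\qquad g=MS(x)-h,\qquad\psi(g)=\min\{1,\max\{0,2\|g\|-1\}\}.
\]
This map is bounded by $\sqrt2$ and is $(1+3\sqrt2)$-Lipschitz, which gives (i). If $\psi(g)>0$, then \eqref{margin} gives $\ip{\Theta(g)}{Mx-h}\ge\frac18-\frac{\sqrt2}{16}>0$. This proves (ii).

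In case (iii), $S(x)=S(\Pi_{k-1}x)\in E_{k-1}$. By \eqref{galerkin}, $\|\Pi_kg\|\ge1$. Thus $\psi(g)=1$ and $\Theta(g)\in E_k$, and \eqref{margin} gives the bound on the norm.
\end{proof}

For $VI(F,\HH)$, an oracle call at $z$ is equivalent to an evaluation of $F(z)$. By a \emph{method} we mean any rule that produces points $z^1,z^2,\ldots\in\HH$, where $z^k$ is a measurable function of a random seed and of $F(z^1),\dots,F(z^{k-1})$. Its output counts as one of these points. The method may know $x^0,q,\nu,L,D$ and $\varepsilon$.

\begin{theorem}\label{thm:lower}
For $q\in[0,1)$ and $\nu\in(0,1]$ there is $c_{q,\nu}>0$ with the following property. Let $\HH$ be infinite-dimensional, $x^0\in\HH$, $L,D,\varepsilon>0$, $\vartheta\in(0,1)$, and
\[
N=\Big\lfloor c_{q,\nu}\Big(\frac{LD^\nu}{\varepsilon}\Big)^{\pi/(\nu\arccos q)}\Big\rfloor.
\]
For every method there is an operator $F:\HH\to\HH$ such that
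\begin{enumerate}
\item[(i)] $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\HH$;
\item[(ii)] $VI(F,\HH)$ has an affine $q$-Lipschitz Minty map $\varphi$ with $\|x^0-\varphi(x^0)\|\le D$;
\item[(iii)] with probability at least $1-\vartheta$, none of $z^1,\dots,z^N$ is an $\varepsilon$-solution.
\end{enumerate}
For deterministic methods the same holds whenever $\dim\HH\ge3N$.
\end{theorem}

\begin{proof}
Put $c_{q,\nu}=\Lambda^{-p}30^{-p/\nu}$ and $\delta=(30\varepsilon/L)^{1/\nu}$. Then $\delta\Lambda N^{1/p}\le D$. We may assume that $x^0=0$ and $N\ge1$. For a linear isometry $U:\RR^{2N}\to\HH$ define
\[
F(x)=5\varepsilon\,UF_0(U^*x/\delta),\qquad\varphi(x)=U\big((I-M)U^*x+\delta h\big).
\]
Lemma~\ref{lem:field}(i) and the inequality $\min\{1,t\}\le t^\nu$ give (i). The map $\varphi$ is $q$-Lipschitz and $\|\varphi(0)\|=\delta\|h\|\le D$. Since $U^*(x-\varphi(x))=\delta(MU^*x/\delta-h)$, Lemma~\ref{lem:field}(ii) gives $\ip{F(x)}{x-\varphi(x)}\ge0$. This proves (ii). It remains to choose $U$.

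Fix an orthonormal sequence $(o_i)_{i\ge1}$ in $\HH$. We shall take $Ue_j=o_{i_j}$ with $i_{1-N}<\dots<i_N$, starting with $i_j=j+N$ for $j\le0$. The operator $U_k=U\Pi_k$ depends only on the indices $i_j$ with $j\le k$. We choose the remaining indices while simulating the method.

Suppose that $i_j$ has been chosen for $j<k$, and that simulated answers have been given at $z^1,\dots,z^{k-1}$. They determine the random point $z^k$. By Bessel's inequality, $\sup_{i\ge l}|\ip{z^k}{o_i}|\to0$ as $l\to\infty$ for every seed, and hence in probability. Choose a deterministic index $i_k>i_{k-1}$ such that the event
\[
B_k=\Big\{\sup_{i\ge i_k}|\ip{z^k}{o_i}|>\zeta\delta\Big\}
\]
has probability at most $\vartheta/N$. Give the simulated answer $5\varepsilon\,U_kF_0(U_{k-1}^*z^k/\delta)$. After $N$ steps $U$ is determined, and it does not depend on the seed.

With probability at least $1-\vartheta$, none of $B_1,\dots,B_N$ occurs. In that case, for every $k\le N$, the coordinates of $U^*z^k/\delta$ of index at least $k$ have absolute value at most $\zeta$. By Lemma~\ref{lem:field}(iii), the simulated answer at $z^k$ equals $F(z^k)$, and $\|F(z^k)\|\ge5\varepsilon/4$. By induction on $k$, the simulated run is then the true run on $F$. This proves (iii).

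For a deterministic method, choose $Ue_{1-N},\dots,Ue_0$ to be any orthonormal vectors. At step $k$, choose the unit vector $Ue_k$ orthogonal to $z^1,\dots,z^k$ and to all earlier vectors $Ue_j$. These are at most $3N-1$ linear conditions, so dimension $3N$ suffices. The coordinates of $U^*z^k$ of index at least $k$ are then zero, and the argument is the same.
\end{proof}

\begin{remark}
Theorems~\ref{thm:rate} and \ref{thm:lower} match up to a factor that depends only on $q$ and $\nu$. The restriction $q<1$ cannot be removed. Indeed, apply Theorem~\ref{thm:lower} with $(1-q)D$ in place of $D$. By Lemma~\ref{lem:fix}, the resulting operator has a zero within distance $D$ of $x^0$. Since $p\to\infty$ as $q\to1$, no dimension-free bound polynomial in $1/\varepsilon$ holds for all $L$-Lipschitz operators with such a zero. All of these operators have the identity as a Minty map.
\end{remark}

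\section{Conclusion}\label{sec:5}

Under (A1) and (A2), a Minty solution can be replaced by an unknown Minty map with a known Lipschitz bound $q<1$, and strong convergence in Hilbert spaces is retained. Under the H\"older-type condition (A4), the dimension-free oracle complexity of this class has the exact order $(LD^\nu/\varepsilon)^{\pi/(\nu\arccos q)}$, and Algorithm 1 attains it along its strongly convergent sequence of outputs. These bounds count oracle calls only: the algorithm stores all iterates of the current round and solves its convex subproblems exactly. We do not know whether the logarithm in Corollary~\ref{cor:q} is necessary when $q$ is unknown.

\end{document}
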